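# The exact range of block sizes for self-normalized block sampling under a power bound on the covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a time series that is a function of finitely many lags of a vector-valued stationary Gaussian process. The Gaussian covariances are $o(k^{-\beta})$ with $0<\beta<1$, the covariance matrices have eigenvalues bounded away from zero, and the partial sums of the series satisfy a functional limit theorem. In this setting, Bai, Taqqu and Zhang proved that self-normalized block sampling for the mean is consistent for block sizes $b_n=O(n^{\beta})$. We find the largest possible range. Among block sizes with $b_n\to\infty$ and $b_n=o(n)$, the method is consistent for every such series if and only if $b_n=O(n^{\beta/(1-\beta)})$. In particular, there is no restriction when $\beta\ge 1/2$. If the partial sums have normalization $n^H$, the exact exponent is $\beta/(2-2H-\beta)$ for $\beta<1-H$, and there is no restriction otherwise. Sufficiency needs no moment assumption beyond a finite mean and no smoothness of the transformation or the spectrum. Necessity is proved with a quadratic function of a vector-valued Gaussian process. For that example, the confidence interval undercovers at some nominal level along a subsequence of sample sizes.

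*AMS subject classifications:* Primary 62G09; secondary 60G18, 60G15.

*Key words:* block sampling; subsampling; self-normalization; long memory; heavy tails; Gaussian subordination.

## 1. Introduction

Let $X_i=G(\mathbf Z_{i-l},\dots,\mathbf Z_i)$, where $\{\mathbf Z_i\}$ is a stationary Gaussian process in $\mathbb R^J$. Suppose that the centered partial sum process of $\{X_i\}$ converges after division by $a_n=n^H\ell(n)$, with $\ell$ slowly varying. Neither $a_n$ nor the limit is usually known. The self-normalized block sampling (SNBS) method of Bai, Taqqu and Zhang (2016) removes $a_n$ with a random normalizer and estimates the distribution of the resulting ratio from blocks of length $b_n$.

Their consistency theorem requires distant Gaussian blocks to have small canonical correlation on average. Suppose that the Gaussian covariances are $o(k^{-\beta})$, $0<\beta<1$, and that the eigenvalues of the covariance matrices are bounded away from zero. Their Proposition 3.2 then gives consistency for
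$$b_n=O(n^\beta).\tag{1}$$

Larger blocks have been justified when the spectrum has a regular shape. Betken and Wendler (2018) reach $b_n=O(n^{(1+\beta)/2-\epsilon})$ for covariances that vary regularly with index $-\beta$, under further conditions on the covariance and the spectral density. Bai and Taqqu (2017) reach $b_n=o(n)$ when the spectral density is a FARIMA density multiplied by a positive, sufficiently regular factor. Both papers treat general statistics, and both work by bounding the canonical correlation. Block sampling for the mean was studied earlier, in particular long memory models, by Hall, Jing and Lahiri (1998) and by Zhang, Ho, Wendler and Wu (2013). All of these are sufficient conditions.

With only a power bound on the covariance, canonical correlations cannot lead beyond (1); see Example 4.3. We show that SNBS nevertheless works in a much larger range, and we determine where that range ends. Let $a_n=n^H$, and let $b_n\to\infty$ with $b_n=o(n)$. Then SNBS is consistent for all the models described above if and only if
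$$b_n=O\big(n^{\theta(\beta,H)}\big),\qquad
\theta(\beta,H)=\begin{cases}\dfrac{\beta}{2-2H-\beta},&\beta<1-H,\\[2mm] 1,&\beta\ge 1-H.\end{cases}\tag{2}$$
The assumptions force $H\ge1/2$. If $H$ and $\ell$ are left unspecified, the exact exponent is $\theta(\beta,1/2)=\min\{1,\beta/(1-\beta)\}$.

The exponents have a simple interpretation. A Gaussian component that stays almost constant throughout the sample has amplitude at most $n^{-\beta/2}$. A block can detect it once $b_n\gg n^\beta$, which explains (1). To change the shape of the block sums, however, the component must multiply a fluctuating factor, and the block sum of that factor is at most of order $b_n^{1-\beta/2}$. Comparing $n^{-\beta/2}b_n^{1-\beta/2}$ with $b_n^H$ gives (2).

For sufficiency, we apply a Gaussian Poincaré inequality directly to averages over blocks. For necessity, the difficulty is to retain the functional limit theorem along the full sequence. When covariances decay like a power, each persistent component must eventually be replaced by a much weaker one, and the law of the partial sums must not register the replacement. We arrange this by slowly rotating one component into the next.

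The sufficient condition holds in every dimension, including $J=1$. The counterexample is vector-valued with dependent coordinates, as the framework of Bai, Taqqu and Zhang allows. We do not determine the exact exponent for the subclass $J=1$.

Section 2 recalls the method and lists the assumptions. Section 3 proves both directions of (2). Section 4 gives examples.

## 2. Self-Normalized Block Sampling

Write $\mu=\mathbb EX_0$, $S_{j,k}=\sum_{i=j}^kX_i$ and $\bar X_n=S_{1,n}/n$. For the block of length $b$ starting at $i$, put
$$D_{i,b}^2=\frac1b\sum_{k=1}^{b}\Big(S_{i,i+k-1}-\frac kbS_{i,i+b-1}\Big)^2,$$
$$T^*_{i,b}=\frac{S_{i,i+b-1}-b\mu}{D_{i,b}},\qquad T_{i,b}=\frac{S_{i,i+b-1}-b\bar X_n}{D_{i,b}}.$$
A ratio with zero denominator is set to zero. Let $D_n=D_{1,n}$ and $T_n^*=T^*_{1,n}$. SNBS estimates the distribution function of $T_n^*$ by
$$\widehat F_{n,b}(x)=\frac1N\sum_{i=1}^N\mathrm I\{T_{i,b}\le x\},\qquad N=n-b+1.$$
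If $q_\alpha$ denotes the $\alpha$-quantile of $\widehat F_{n,b}$, the equal-tailed confidence interval for $\mu$ is
$$\big[\bar X_n-q_{1-\alpha/2}D_n/n,\ \bar X_n-q_{\alpha/2}D_n/n\big].\tag{3}$$
**Throughout, $b=b_n$ satisfies $b_n\to\infty$ and $b_n=o(n)$.**

Let $\lambda_m$ be the smallest eigenvalue of the covariance matrix of $(\mathbf Z_1,\dots,\mathbf Z_m)$. Define
$$M_\gamma(k)=\sup_{i>k}\max_{j_1,j_2}|\mathbb EZ_{0,j_1}Z_{i,j_2}|,\qquad \Lambda(n)=1+\sum_{k=0}^nM_\gamma(k).$$
We use the following assumptions.

> **A1.** $X_i=G(\mathbf Z_{i-l},\dots,\mathbf Z_i)$ is integrable, where $l\ge0$ is fixed and $\{\mathbf Z_i\}$ is a centered stationary Gaussian process in $\mathbb R^J$.
>
> **A2.** With $a_n=n^H\ell(n)$, where $0<H<1$ and $\ell$ is positive and slowly varying,
> $$a_n^{-1}(S_{1,\lfloor nt\rfloor}-\lfloor nt\rfloor\mu)\Rightarrow Y(t)$$
> in the $M_2$ topology of $D[0,1]$. The process $Y$ is càdlàg and $H$-self-similar with stationary increments, and $D^2:=\int_0^1(Y(s)-sY(1))^2ds>0$ almost surely.
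>
> **C.** $\inf_m\lambda_m>0$, and $M_\gamma(k)=O(k^{-\beta})$ for some $\beta>0$.

Assumptions A1 and A2 describe the setting of Bai, Taqqu and Zhang (2016). Their third assumption, A3, is $\sum_{k=0}^n\rho_{k,b_n+l}=o(n)$, where $\rho_{k,m}$ is the canonical correlation between two Gaussian blocks of length $m$ at lag $k$. When $\inf_m\lambda_m>0$, they verify it under the condition
$$b_n\Lambda(n)=o(n).\tag{4}$$
We do not assume A3.

An $M_2$-convergent sequence of paths is uniformly bounded and converges at the continuity points of its limit. Also, $Y$ has no fixed discontinuities. Hence A2 implies that $\max_{k\le n}|S_{1,k}-k\mu|=O_P(a_n)$. It also implies convergence of the finite-dimensional distributions, jointly with $D_n/a_n\Rightarrow D$ and $T_n^*\Rightarrow T:=Y(1)/D$. By scaling, the finite-dimensional convergence extends to $[0,\infty)$.

Let $F$ be the distribution function of $T$. We call SNBS *consistent* if $\widehat F_{n,b_n}(x)\to F(x)$ in probability at every continuity point $x$ of $F$. As in Step 2 of the proof of Theorem 3.1 of Bai, Taqqu and Zhang (2016), the choice of centering is immaterial.

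**Lemma 2.1.** *Under A1 and A2, for every $\epsilon>0$, the proportion of $i\le N$ with $|T_{i,b}-T^*_{i,b}|>\epsilon$ tends to zero in probability.*

*Proof.* For any $\delta>0$, the expected proportion is at most
$$P(b|\bar X_n-\mu|>\delta a_b)+P(D_b\le\delta a_b/\epsilon).$$
The first term tends to zero because $H<1$ gives $ba_n/(na_b)\to0$. The upper limit of the second is at most $P(D\le\delta/\epsilon)$. Let $\delta\downarrow0$. ∎

## 3. Asymptotic Theory

Below, $c$ and $C$ are positive constants that may change from line to line. We use three standard facts about Gaussian vectors.

**(G1)** If $\xi,\eta$ are jointly Gaussian with canonical correlation at most $\rho\in(0,1)$, then for $s>1$,
$$\|\mathbb E[f(\xi)\mid\eta]\|_{1+(s-1)/\rho^2}\le\|f(\xi)\|_s.$$
Consequently $\mathbb E|f(\xi)g(\eta)|\le\|f(\xi)\|_{1+\rho}\|g(\eta)\|_{1+\rho}$. This is Nelson's hypercontractivity theorem; see Janson (1997), Chapter 5.

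**(G2)** On Gaussian polynomials of degree at most $\nu$, the $L^2$ and $L^4$ norms are equivalent, with constants depending only on $\nu$ (Janson, 1997, Theorem 5.10). By the Paley–Zygmund inequality, a tight family of such polynomials is bounded in $L^2$. For standard Gaussian $\xi$ and such a polynomial $Q$, the Hermite expansion gives $\mathbb E|\nabla Q(\xi)|^2\le\nu\operatorname{Var}Q(\xi)$.

**(G3)** For standard Gaussian $\xi$ and smooth $f$ with bounded gradient,
$$\mathbb E|f(\xi)-\mathbb Ef(\xi)|\le C\,\mathbb E|\nabla f(\xi)|,$$
where $C$ is an absolute constant (Pisier, 1986).

### 3.1 Bounds for the subordinated process

In Sections 3.1 and 3.2 we assume A1, A2 and C. Without loss of generality, $\mu=0$ and $\beta<1$.

Put $\kappa=\frac12\inf_m\lambda_m$. We may write
$$\mathbf Z_t=V_t+W_t,$$
where the $W_t$ are i.i.d. $N(0,\kappa I)$ and $V$ is an independent stationary Gaussian process. The covariance matrices of $V$ are nonsingular, and $V$ has the same covariances as $\mathbf Z$ at nonzero lags. In particular, $V$ is ergodic. Given $V$, the sequence $\{X_i\}$ is $l$-dependent.

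For finitely supported sequences in $\mathbb C^J$, put
$$\langle u,u'\rangle_V=\sum_{s,t}\bar u_s^{\,T}\operatorname{Cov}(V_s,V_t)u'_t .$$
Then $\|u\|_V\le C\sum_t|u_t|$. For a function of finitely many $V_t$, the gradient norm in (G2) and (G3) is $\|\nabla f\|_V$.

Let $f$ be an integrable function of finitely many $\mathbf Z_t$. Then $\mathbb E[f\mid V]$ is a Gaussian convolution, so it is smooth, and its gradient in $V_t$ is
$$\nabla_t\mathbb E[f\mid V]=\kappa^{-1}\mathbb E[fW_t\mid V].\tag{5}$$

We first extract moment bounds from A2. The use of hypercontractivity to control joint exceedances and to smooth heavy-tailed functions follows Sly and Heyde (2008).

**Lemma 3.1.** *There is a constant $K_0$ such that, for all $n$,*
$$P(|X_0|>K_0a_n)\le 1/n,\qquad \mathbb E|X_0|\mathrm I\{|X_0|>K_0a_n\}\le Ca_n/n.$$
*Moreover, $\mathbb E|X_0|^p<\infty$ for $0<p<1/H$.*

*Proof.* Write $\rho_k=\rho_{k,l+1}$. By C, $\rho_k\le Ck^{-\beta}$ and $\rho_*:=\sup_{k>l}\rho_k<1$. Define $\delta>0$ by $1+\delta=2/(1+\rho_*)$.

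Suppose that $u:=P(|X_0|>x)\ge1/n$, and let $m=\lfloor1/u\rfloor$. By (G1), $P(|X_0|>x,|X_k|>x)\le u^{2/(1+\rho_k)}$ for $k>l$. Splitting the lags at $l$ and at $u^{-\delta}$ gives
$$\sum_{k=0}^{m-1}P(|X_0|>x,|X_k|>x)\le(l+1)u+u^{-\delta}u^{1+\delta}+m\,u^{2-Cu^{\delta\beta}}\le Cu.$$
So the number of exceedances of $x$ among $|X_1|,\dots,|X_m|$ has mean at least $1/2$ and second moment at most $C$. Therefore $P(\max_{i\le n}|X_i|>x)\ge c$, with $c$ independent of $x$ and $n$. Since $\max_{i\le n}|X_i|=O_P(a_n)$, this is impossible for $x=K_0a_n$ with $K_0$ large. This proves the first bound.

The expectation in the second bound is at most $\sum_{j\ge0}K_0a_{2^{j+1}n}/(2^jn)$, which is $O(a_n/n)$ by Potter's bounds. The moment assertion follows from the same dyadic decomposition. ∎

**Lemma 3.2.** *We have $S_{1,n}-\mathbb E[S_{1,n}\mid V]=O_P(a_n)$ and $a_n^2\ge cn$.*

*Proof.* Let $S_n'=\sum_{i=1}^nX_i\mathrm I\{|X_i|\le K_0a_n\}$. Lemma 3.1 gives $\mathbb E|S_{1,n}-S_n'|\le Ca_n$, so $S_n'=O_P(a_n)$. For $1-l\le t\le n$, put
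$$d_{t,n}=\mathbb E[S_n'\mid V,(W_s)_{s\le t}]-\mathbb E[S_n'\mid V,(W_s)_{s<t}].$$
Given $V$, these variables are centered, orthogonal and bounded by $Ca_n$. Also, $d_{t,n}$ depends on $W$ only through $W_{t-l},\dots,W_t$.

Let $\sigma_n^2=\operatorname{Var}(S_n'\mid V)=\sum_t\mathbb E[d_{t,n}^2\mid V]$. Within each residue class of $t$ modulo $l+1$, the terms are conditionally independent. Hence
$$\mathbb E\Big[\Big(\sum_td_{t,n}\Big)^4\,\Big|\,V\Big]\le C(\sigma_n^4+a_n^2\sigma_n^2).$$
Let $S_n''$ be a copy of $S_n'$ that is conditionally independent of it given $V$. For $K\ge1$, the Paley–Zygmund inequality yields
$$cP(\sigma_n\ge Ka_n)\le P(|S_n'-S_n''|\ge Ka_n).$$
Thus $\sigma_n=O_P(a_n)$, and the first assertion follows.

For the second assertion, consider the stationary sequence
$$d_t=\sum_{i=t}^{t+l}\big(\mathbb E[X_i\mid V,(W_s)_{s\le t}]-\mathbb E[X_i\mid V,(W_s)_{s<t}]\big).$$
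Uniformly in $1\le t\le n-l$, we have $\mathbb E|d_{t,n}-d_t|\to0$. The ergodic theorem therefore gives
$$\sigma_n^2/n\ge\mathbb E\min(1,d_0^2)-o_P(1).$$
It remains to exclude the case $d_0=0$ almost surely.

In that case, the martingale decomposition of $S_{1,n}$ shows that it does not involve $W_1,\dots,W_{n-2l}$. All finite-dimensional densities of $(V,W)$ are positive. So $S_{1,n}$, as a function of $\mathbf Z$, agrees Lebesgue almost everywhere with a function that does not involve $\mathbf Z_1,\dots,\mathbf Z_{n-2l}$.

Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Let $\mathbf Z''$ equal $\mathbf Z$ on $[1,n-2l]$ and $\mathbf Z'$ elsewhere. Then, almost surely,
$$S_{1,n}(\mathbf Z)-S_{1,n}(\mathbf Z')=S_{1,n}(\mathbf Z)-S_{1,n}(\mathbf Z'').$$
The right side is a sum of at most $3l$ boundary terms whose laws do not depend on $n$, for large $n$. It is therefore tight. Since $a_n\to\infty$, the variable $Y(1)$ is constant. Self-similarity and stationarity of increments give $2^HY(1)=2Y(1)$, so $Y\equiv0$. This contradicts A2. ∎

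In particular, $H\ge1/2$. Fix $1<p<p_1<1/H$ with $1-pH<\beta/2$, and note that $p<2$. Put
$$B_t=\sum_{i=t-l}^{t+2l}|X_i|,\qquad \omega_t=\mathbb E[B_t^{p_1}\mid V]^{1/p_1}.$$
By Lemma 3.1, $B_t^{p_1}\in L^s$ for all $s<1/(Hp_1)$. A finite block of $\mathbf Z$ and the corresponding block of $V$ have canonical correlation less than one. By (G1), conditioning on $V$ therefore gives a strict gain:
$$\omega_t\in L^q\quad\text{for some }q\text{ with }1/H<q\le2p.\tag{6}$$
Fix also $r>1$ with $q/r>1/H$, and an integer $\nu>1/\beta$.

Call a random variable *local at $t$* if it is a function of $V_{t-2l},\dots,V_{t+2l}$. Put $\bar\gamma(k)=M_\gamma(k-4l-1)$. The next lemma is an $L^s$ variant of the moment bounds of Taqqu (1977) and Bardet and Surgailis (2013).

**Lemma 3.3.** *For every $s>1$ there are $k_0$ and $C$ with the following property. Let $2\le m\le4$, and let $f_j\in L^s$ be local at $t_j$, where $t_1,\dots,t_m$ are at mutual distances at least $k_0$. Then*
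$$\Big|\mathbb E\prod_{j=1}^mf_j\Big|\le C\prod_{j=1}^m\|f_j\|_s\sum_{\mathcal G}\prod_{\{i,j\}\in\mathcal G}\bar\gamma(|t_i-t_j|).$$
*The sum is over the graphs on $\{1,\dots,m\}$ in which no vertex $j$ with $\mathbb Ef_j=0$ is isolated. If $m=2$ and $f_1$ is orthogonal to all polynomials of degree less than $\nu$, the sum may be replaced by $\bar\gamma(|t_1-t_2|)^\nu$.*

*Proof.* Treat the cross-covariance matrices $\Gamma=(\Gamma_{ij})_{i<j}$ of the $m$ windows as parameters, and let $\phi(\Gamma)=\mathbb E_\Gamma\prod_jf_j$.

Given $\epsilon>0$, restrict $\Gamma$ to a small ball around zero. On that ball, the joint density relative to the product of the marginals is bounded by a polynomial in $x$ times $e^{\epsilon|x|^2}$. The same is true of each of its derivatives in $\Gamma$. For small $\epsilon$, Hölder's inequality bounds $\phi$ and each derivative of fixed order by $C\prod_j\|f_j\|_s$. The actual $\Gamma$ lies in the ball when $k_0$ is large.

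Let $\Gamma_{\mathcal G}$ retain only the matrices on the edges of $\mathcal G$. Inclusion–exclusion gives
$$\phi(\Gamma)=\sum_{\mathcal G}\sum_{\mathcal G'\subset\mathcal G}(-1)^{|\mathcal G|-|\mathcal G'|}\phi(\Gamma_{\mathcal G'}).$$
The inner sum is a mixed difference. Its absolute value is at most $C\prod_j\|f_j\|_s\prod_{\{i,j\}\in\mathcal G}|\Gamma_{ij}|$. All of its terms vanish if a centered vertex is isolated in $\mathcal G$. This proves the first assertion.

For $m=2$, differentiating the Gaussian density in an entry of $\Gamma_{12}$ is the same as differentiating it once in each window. A derivative of order $k$ at $\Gamma=0$ thus equals the product density times a polynomial of degree at most $k$ in the first window. Under the orthogonality assumption, all derivatives of $\phi$ of order less than $\nu$ vanish at zero. Taylor's formula completes the proof. ∎

**Lemma 3.4.** *Let $f_t=f(V_{t-2l},\dots,V_{t+2l})\in L^q$ be orthogonal to all polynomials of degree less than $\nu$. For each $b$, there is a decomposition $f_t=f_t'+f_t''$ into centered stationary local variables such that*
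$$\|f_t'\|_r\le C,\qquad\|f_t'\|_{2r}^2+\sum_k|\mathbb Ef_0'f_k'|\le Ca_b^2/b,\qquad \mathbb E|f_t''|=o(a_b/b).$$
*The same holds for vector-valued $f$, including the covariances between coordinates.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $\nu$ in the window. It has finite rank and is bounded on every $L^s$ with $1<s<\infty$. Put
$$f'=(I-\Pi)\big(f\,\mathrm I\{|f|\le a_b\}\big),\qquad f''=(I-\Pi)\big(f\,\mathrm I\{|f|>a_b\}\big).$$
Then $\|f'\|_r\le C$, $\|f'\|_{2r}^2\le C(1+a_b^{2-q/r})$ and $\|f''\|_r\le Ca_b^{1-q/r}$. The norm bounds follow from $a_b^2\ge cb$ and $a_b^{q/r}/b\to\infty$. Since $\nu\beta>1$, Lemma 3.3 bounds the sum of covariances by $C\|f'\|_2^2$. ∎

The sensitivity of the partial sums to $V_t$ is measured by
$$g_t=\kappa^{-1}\mathbb E[(X_t+\dots+X_{t+l})W_t\mid V].$$
By the conditional Hölder inequality, $|g_t|\le C\omega_t$. For a sequence $y$ and an interval $I$, we write $y1_I$ for the restriction of $y$ to $I$.

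**Lemma 3.5.** *There is a fixed vector $\mathbf c\in\mathbb R^J$ such that, for every large $b$, one can write $g_t=\mathbf c+y_t+z_t$ with the following properties.*

*(a) $\|\mathbf c1_I\|_V^2\le Ca_{|I|}^2$ for every interval $I$.*

*(b) $\mathbb E|z_t|=o(a_b/b)$, uniformly in $t$.*

*(c) $\mathbb E\|y1_I\|_V^2\le Ca_b^2$ for every interval $I$ of length at most $b$.*

*(d) If $I,I'$ are intervals of length at most $b$ at distance greater than $k\ge b$, then*
$$\mathbb E|\langle y1_I,y1_{I'}\rangle_V|\le CM_\gamma(k)\big(b\Lambda(b)+a_b^2\big).$$

*Proof.* By (6), $\mathbb E[X_i\mid V]\in L^q$. Write $\mathbb E[X_i\mid V]=Q_i+R_i$, where $Q_i$ is the projection onto the polynomials of degree at most $\nu$ in $V_{i-l},\dots,V_i$. Gaussian conditioning does not increase degrees, so $R_i$ is orthogonal to every polynomial in $V$ of degree at most $\nu$.

Lemma 3.4 gives $\sum_{i\le m}R_i=O_P(a_m)$. Together with A2 and Lemma 3.2, this gives $\sum_{i\le m}Q_i=O_P(a_m)$. By (G2),
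$$\mathbb E\Big\|\nabla\sum_{i\in I}Q_i\Big\|_V^2\le Ca_{|I|}^2.\tag{7}$$

By (5), $g_t=g_t^Q+g_t^R$, where $g_t^Q=\sum_{i=t}^{t+l}\nabla_tQ_i$ and $g_t^R=\sum_{i=t}^{t+l}\nabla_tR_i$. The gradient in (7) differs from $g^Q1_I$ at no more than $2l$ sites. Hence $\mathbb E\|g^Q1_I\|_V^2\le Ca_{|I|}^2$. Put $\mathbf c=\mathbb Eg_0^Q$. Jensen's inequality gives (a).

The variable $g_t^R$ is in $L^q$. By Gaussian integration by parts, it is orthogonal to all polynomials of degree less than $\nu$. Decompose it as $g_t'+g_t''$ by Lemma 3.4, and set
$$y_t=g_t^Q-\mathbf c+g_t',\qquad z_t=g_t''.$$
Then (b) holds. Property (c) follows from the bounds above, the covariance bound of Lemma 3.4, and $\max_{m\le b}a_m\le Ca_b$. We also have
$$\mathbb Ey_t=0,\qquad\|y_t\|_r\le C,\qquad\big\||y_t|^2\big\|_r\le Ca_b^2/b.$$

To prove (d), take $k_0$ from Lemma 3.3 with exponent $r$. Split $I$ and $I'$ into residue classes modulo $k_0$, and fix one class in each. Suppressing coordinate indices, the second moment of the corresponding part of the inner product is at most
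$$CM_\gamma(k)^2\sum_{s,s'}\sum_{t,t'}|\mathbb Ey_sy_{s'}y_ty_{t'}|.$$
Here $s,s'$ range over the first class and $t,t'$ over the second. For a fixed site, the sum of $\bar\gamma$ over its distances to the other sites is at most $C\Lambda(b)$. We apply Lemma 3.3 in three cases.

- *Four distinct sites.* Every admissible graph contains a perfect matching or a star with three edges. The total is at most $C(b^2\Lambda(b)^2+b\Lambda(b)^3)\le Cb^2\Lambda(b)^2$.
- *Three distinct sites.* The two single sites are joined to each other, or both are joined to the repeated site. The total is at most $C(a_b^2/b)(b^2\Lambda(b)+b\Lambda(b)^2)\le Ca_b^2\,b\Lambda(b)$.
- *Two distinct sites.* The total is at most $Cb^2(a_b^2/b)^2$.

The sum is therefore at most $C(b\Lambda(b)+a_b^2)^2$, which proves (d). ∎

### 3.2 Consistency beyond Assumption A3

**Theorem 3.1.** *Assume A1, A2 and C. Let $b_n\to\infty$ and $b_n=o(n)$. Then SNBS is consistent if*
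$$b_n\Lambda(b_n)\Lambda(n)=o\big(n\,a_{b_n}^2\big).\tag{8}$$
*In particular, whatever the normalization in A2, it is consistent if*
$$\Lambda(b_n)\Lambda(n)=o(n).\tag{9}$$

Thus the factor $b_n$ in (4) can be replaced by $\Lambda(b_n)$.

*Proof.* By Lemma 3.2, (9) implies (8). Assume (8).

Fix $t_1,\dots,t_m\in(0,1]$ and real numbers $u_1,\dots,u_m$. Let $w=\sum_ju_j1_{(0,t_j]}$ and $w_t=w(t/b)$ for $t\in\mathbb Z$. Put
$$\eta_k=\exp\Big(\frac{\mathrm i}{a_b}\sum_tw_tX_{k+t}\Big),\qquad\Phi=\frac1N\sum_{k=0}^{N-1}\eta_k,$$
and let $\tilde\eta_k=\mathbb E[\eta_k\mid V]$ and $\tilde\Phi=\mathbb E[\Phi\mid V]$. Our main task is to prove that
$$\mathbb E|\Phi-\mathbb E\Phi|\to0.\tag{10}$$
Given $V$, the $\eta_k$ are $(b+l)$-dependent, so $\mathbb E|\Phi-\tilde\Phi|^2\le Cb/n$. By (G3), it suffices to prove that $\mathbb E\|\nabla\tilde\Phi\|_V\to0$.

*Step 1. Expansion of the gradient.* Fix $k$ and $t$, and write $\eta_k=e^{\mathrm i(\xi+\xi'+\xi'')}$. Here $\xi$ collects the terms $X_i$ with $t\le i\le t+l$, $\xi'$ collects the other terms with $t-l\le i\le t+2l$, and $\xi''$ collects the rest.

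Only $\xi$ involves $W_t$. Hence
$$\mathbb E[\eta_kW_t\mid V]=\mathbb E[e^{\mathrm i\xi''}e^{\mathrm i\xi'}(e^{\mathrm i\xi}-1)W_t\mid V].$$
Since $1<p<2$,
$$|e^{\mathrm i\xi'}(e^{\mathrm i\xi}-1)-\mathrm i\xi|\le C(B_t/a_b)^p,\qquad|e^{\mathrm i\xi''}-\eta_k|\le C(B_t/a_b)^{p-1}.$$
Given $V$, the variable $\xi''$ is independent of $(\xi,W_t)$. The conditional Hölder inequality now gives
$$\big|\mathbb E[\eta_kW_t\mid V]-\mathrm i\tilde\eta_k\mathbb E[\xi W_t\mid V]\big|\le Ca_b^{-p}\omega_t^p.$$
The left side is zero unless $1-l\le t-k\le b$.

Moreover, $\kappa^{-1}\mathbb E[\xi W_t\mid V]=a_b^{-1}w_{t-k}g_t$, except for a bounded number of values of $t-k$ near the jumps of $w$. For those values, the difference is at most $C\omega_t/a_b$. Summing over $k$ and using (5), we obtain
$$\nabla_t\tilde\Phi=\frac{\mathrm ib}{Na_b}\psi_tg_t+\Delta_t,\qquad\psi_t=\frac1b\sum_{k=0}^{N-1}\tilde\eta_kw_{t-k}.\tag{11}$$
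Both terms vanish outside $1-l\le t\le n$, and
$$|\Delta_t|\le\frac Cn\big(ba_b^{-p}\omega_t^p+a_b^{-1}\omega_t\big),\qquad|\psi_t|\le C,\qquad|\psi_t-\psi_{t-1}|\le\frac Cb.\tag{12}$$

*Step 2. The remainders.* Suppose that $|v_t|\le\omega_t^p$ on $[1-l,n]$ and $v_t=0$ elsewhere. Then
$$\|v\|_V^2\le C\sum_t\omega_t^{2p}+C\sum_{|s-t|\ge k_0}|s-t|^{-\beta}\omega_s^p\omega_t^p.$$
Since $q\le2p$, the square root of the first sum is at most $(\sum_t\omega_t^q)^{p/q}$. In the second sum, $\mathbb E\omega_s^p\omega_t^p\le C$ by Lemma 3.3 with exponent $q/p$. Thus $\mathbb E\|v\|_V\le C(n^{p/q}+n^{1-\beta/2})$, and (12) gives
$$\mathbb E\|\Delta\|_V\le Cba_b^{-p}\big(n^{p/q-1}+n^{-\beta/2}\big)+Ca_b^{-1}.$$
For every $\epsilon>0$, we have $ba_b^{-p}=O(n^{1-pH+\epsilon})$. Since $p/q<pH$ and $1-pH<\beta/2$, the bound tends to zero.

Now insert $g_t=\mathbf c+y_t+z_t$ into (11). By Lemma 3.5(b), the expected norm of the term containing $z$ tends to zero.

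*Step 3. The fluctuating term.* Partition $[1,n]$ into consecutive intervals of length $b$, the last possibly shorter. On each interval $I$, (12) allows us to write
$$\psi1_I=\sum_{s\in I}\alpha_s1_{I\cap[s,\infty)}.$$
The coefficients $\alpha_s$ are random, but they have deterministic bounds whose sum is at most $C$. Hence Lemma 3.5(c) and (d) remain true with $\psi y$ in place of $y$.

Use (c) and the Cauchy–Schwarz inequality for equal or adjacent intervals, and (d) for all other pairs. This gives
$$\mathbb E\|\psi y\|_V^2\le\frac{Cn}b\Big[a_b^2+\big(b\Lambda(b)+a_b^2\big)\sum_{1\le j\le n/b}M_\gamma(jb)\Big].$$
The last sum is at most $\Lambda(n)/b$. Therefore
$$\Big(\frac b{Na_b}\Big)^2\mathbb E\|\psi y\|_V^2\le C\Big[\frac bn+\frac{b\Lambda(b)\Lambda(n)}{na_b^2}+\frac{\Lambda(n)}n\Big]\to0.$$
This is the only use of (8).

*Step 4. The constant term.* Let $\mathfrak m$ be the spectral measure of $\{\mathbf c^TV_t\}$. Define
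$$\mathfrak m_b(d\lambda)=a_b^{-2}\Big|\sum_tw_te^{\mathrm it\lambda}\Big|^2\mathfrak m(d\lambda),\qquad h_n(\lambda)=\mathbb E\Big|\frac1N\sum_{k=0}^{N-1}\eta_ke^{\mathrm ik\lambda}\Big|^2\le1.$$
Since $\psi$ is a convolution, Jensen's inequality gives
$$\Big(\frac b{Na_b}\Big)^2\mathbb E\|\psi\mathbf c\|_V^2\le\int h_n\,d\mathfrak m_b.\tag{13}$$

Lemma 3.5(a) implies $\mathfrak m([-1/k,1/k])\le Ca_k^2/k^2$. Also, $|\sum_tw_te^{\mathrm it\lambda}|\le C\min(b,|\lambda|^{-1})$. By regular variation, for $0<\delta\le1$,
$$\limsup_n\mathfrak m_b\{|b\lambda|\le\delta\}\le C\delta^{2-2H},$$
$$\limsup_n\mathfrak m_b\{|b\lambda|>1/\delta\}\le C\limsup_na_b^{-2}\Big(1+\sum_{1\le2^j\le\delta b}a_{2^j}^2\Big)\le C\delta^{2H}.$$
Taking $\delta=1$ shows that the total masses of $\mathfrak m_b$ are bounded. By compactness, (13) tends to zero provided that $h_n(\lambda_n)\to0$ along any subsequence on which $b\lambda_n\to x\ne0$.

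To prove this, consider the shift $\mathcal S_\tau Y=Y(\tau+\cdot)-Y(\tau)$. It induces an isometry of the separable space $L^2(\text{law of }Y)$, so it has at most countably many eigenvalues. By self-similarity, the set of eigenvalues is the same for all $\tau>0$. We can therefore choose $\tau$ so that $e^{-\mathrm i\tau x}$ is not an eigenvalue.

Apart from $O(Kb)$ indices, divide $\{0,\dots,N-1\}$ into arithmetic progressions with $K$ terms and step $\lfloor\tau b\rfloor$. Put $f(Y)=\exp(\mathrm i\sum_ju_jY(t_j))$. Convexity, stationarity and A2 give
$$\limsup h_n(\lambda_n)\le\mathbb E\Big|\frac1K\sum_{k=0}^{K-1}e^{\mathrm ik\tau x}f(\mathcal S_\tau^kY)\Big|^2.$$
By the mean ergodic theorem, the right side tends to zero as $K\to\infty$. This completes the proof of (10).

*Step 5. Conclusion.* Fix $m$. By (10) and A2, the empirical characteristic function of the vectors
$$\big(a_b^{-1}S_{i,i+\lfloor jb/m\rfloor-1}\big)_{1\le j\le m},\qquad i=1,\dots,N,$$
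converges pointwise in probability to the characteristic function of $(Y(j/m))_{j\le m}$. So their empirical law converges weakly in probability.

Let $T_{i,b}^{(m)}$ and $T^{(m)}$ be the images of these vectors and of $(Y(j/m))_{j\le m}$ under the continuous map
$$x\mapsto x_m\Big(\frac1m+\frac1m\sum_{j=1}^m(x_j-jx_m/m)^2\Big)^{-1/2}.$$
For bounded continuous $\phi$, it follows that $N^{-1}\sum_i\phi(T^{(m)}_{i,b})\to\mathbb E\phi(T^{(m)})$ in $L^1$. By A2, $(T_{1,b}^*,T_{1,b}^{(m)})\Rightarrow(T,T^{(m)})$. Using stationarity, we get
$$\limsup_n\mathbb E\Big|\frac1N\sum_i\phi(T_{i,b}^*)-\mathbb E\phi(T)\Big|\le2\,\mathbb E|\phi(T^{(m)})-\phi(T)|.$$
Since $T^{(m)}\to T$ almost surely, the right side tends to zero as $m\to\infty$. Lemma 2.1 completes the proof. ∎

### 3.3 Sharpness of the block size condition

Fix $1/2\le H<1$ and $0<\beta<h$, where $h:=1-H$. Put $\theta=\beta/(2h-\beta)$. Fix block sizes $b_n\to\infty$, $b_n=o(n)$, with
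$$\limsup_nb_n/n^\theta=\infty.\tag{14}$$
We first choose a limit process, and then construct a model that converges to it.

**The limit.** For $\tau>0$ and an integer $d_0\ge1$, let $d=2d_0+1$ and
$$\mathbf e(u)=(1,\cos\tau u,\sin\tau u,\dots,\cos d_0\tau u,\sin d_0\tau u)^T\in\mathbb R^d.$$
There are orthogonal matrices $O_v$ with $\mathbf e(u+v)=O_v\mathbf e(u)$.

For $\sigma\ge0$ and $a\in\mathbb R^d$, let $Y^a$ be the continuous centered Gaussian process with $Y^a(0)=0$ such that, for step functions $w$,
$$\operatorname{Var}\Big(\int w\,dY^a\Big)=v(w;a):=\sigma^2\!\int w^2+\int_{\mathbb R}|\hat w(x)|^2|x|^{1-2H}\langle a,\mathbf e(-\log|x|)\rangle^2dx.$$
Here $\hat w(x)=\int w(t)e^{\mathrm itx}dt$. The increments of $Y^a$ are stationary and have a spectral density, so they are mixing. For $a\neq0$, let $F_a$ be the distribution function of the ratio $T$ computed from $Y^a$.

**Lemma 3.6.** *For $a\ne0$, the normalizer of $Y^a$ is almost surely positive, and $F_a(x)$ is continuous in $(a,x)$. One can choose $\tau$ and $d_0$, depending only on $H$, so that the following holds for every $\sigma\ge0$: if $A\sim N(0,I_d)$, then $\operatorname{Var}F_A(x)>0$ for some $x$.*

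*Proof.* For $a\neq 0$, the spectral density is positive almost everywhere. Hence $(Y^a(1/2),Y^a(1))$ is nondegenerate. By regression on a suitable linear combination of these two variables, we can write $Y^a=\xi\varphi+Y'$. Here $\xi$ is a nondegenerate normal variable independent of $Y'$, and $\varphi$ is continuous with $\varphi(1)=0$ and $\varphi(1/2)\ne0$.

Given $Y'$, the value $Y^a(1)$ is fixed and almost surely nonzero, while $D^2$ is a quadratic polynomial in $\xi$ with positive leading coefficient. Thus $D>0$ almost surely and $T$ has no atoms. The processes can be realized together as $Y^a=\sigma B+\sum_ja_jY_j$, where $B$ is a Brownian motion and the $Y_j$ are continuous Gaussian processes. This gives joint continuity.

Now take $\sigma=0$, and replace $\langle a,\mathbf e(\cdot)\rangle$ by a bounded function $\zeta$. Then $\operatorname{Var}Y(1)$ and $\mathbb ED^2$ are the integrals, against $|x|^{-1-2H}\zeta(-\log|x|)^2dx$, of
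$$|e^{\mathrm ix}-1|^2\qquad\text{and}\qquad\int_0^1|e^{\mathrm isx}-1-s(e^{\mathrm ix}-1)|^2ds,$$
respectively. At $x=\pm2\pi$, the first kernel equals $0$ and the second equals $2$. A narrow continuous bump $\zeta$ at $-\log2\pi$ therefore makes $\operatorname{Var}Y(1)/\mathbb ED^2$ arbitrarily small. Such a bump is a bounded pointwise limit of trigonometric polynomials with growing periods. By dominated convergence, a trigonometric polynomial $\zeta$ can also make the ratio arbitrarily small.

Since $\mathbb ED^4\le3(\mathbb ED^2)^2$, we have $P(D^2\ge\frac12\mathbb ED^2)\ge1/12$. Hence
$$P(|T|\le\epsilon)\ge\frac1{12}-\frac{2\operatorname{Var}Y(1)}{\epsilon^2\,\mathbb ED^2}.$$
Choose $\epsilon$ so that $P(|T|\le\epsilon)<1/24$ when $\zeta\equiv1$. Then choose a trigonometric polynomial $\zeta$ for which this probability exceeds $1/24$. This choice fixes $\tau$ and $d_0$, and shows that $F_a$ depends on $a$ when $\sigma=0$.

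For general $\sigma$, the distribution $F_{ta}$ converges as $t\to\infty$ to the one with parameters $a$ and $\sigma=0$. So $F_a$ again depends on $a$. Continuity and the full support of $A$ finish the proof. ∎

From now on, $\tau$ and $d_0$ are as in Lemma 3.6.

**Scales.** We use countably many Gaussian components, arranged in eight *channels* numbered $0,\dots,7$. Component $j$ has variance $m_j$ and correlation time $L_j$. It will influence the partial sums at time scales in $[s_j^-,s_j^+]$.

The *regular* components are indexed by $j=2,3,\dots$. Component $j$ lies in channel $j\bmod7$ and has
$$s_j^\pm=e^{(j\pm1)^2},\qquad L_j=e^{(j+2)^2},\qquad m_j=L_j^{-h}.$$
The *special* components are indexed by $k^*$, $k\ge1$. They lie in channel 7 and have
$$s_{k^*}^\pm=b_{n_k}e^{\pm k},\qquad L_{k^*}=n_ke^k,\qquad m_{k^*}=e^{-k}L_{k^*}^{-\beta}.$$
Start with $n_0=e^4$ and $m_{0^*}=1$. Choose the integers $n_k$ successively so that
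$$n_{k-1}<s_{k^*}^-,\qquad s_{k^*}^+<n_k,\qquad m_{k^*}\le e^{-k}m_{(k-1)^*},$$
$$\frac{(s_{k^*}^-)^{\beta-2h}}{m_{k^*}}=e^{k(1+2h)}\Big(\frac{n_k^\theta}{b_{n_k}}\Big)^{2h-\beta}\le\frac1k,\qquad(s_{k^*}^-)^{-\beta}\Big(1+\sum_{1\le i<k}m_{i^*}L_{i^*}^{2h}\Big)\le e^{-k}.$$
This is possible by (14), because $b_n\to\infty$ and $b_n=o(n)$.

From here on, sums over components run over both families. Write $i\prec j$ if $i$ precedes $j$ in the same channel. With limits taken along each channel, we have
$$\sum_j\frac{s_j^+}{L_j}<\infty,\qquad\sum_{i\succ j}\frac{m_i}{m_j}\to0,\tag{15}$$
$$\sum_j\frac{(s_j^-)^{-2h}}{m_j}\Big(1+\sum_{i\prec j}m_iL_i^{2h}\Big)<\infty,\tag{16}$$
$$\frac{(s_j^-)^{\beta-2h}}{m_j}\to0,\qquad\sum_jm_jL_j^\beta<\infty.\tag{17}$$
For the special components, these follow from the choice of $n_k$. For the regular components, (15) is immediate and (17) follows from $\beta<h$. The $j$th regular term of (16) is at most
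$$C\exp\big\{h[-2(j-1)^2+(j+2)^2+(j-5)^2]\big\}\le Ce^{-2hj}.$$

**Weights.** Take smooth functions $\chi$ and $\vartheta$ supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(x-j)^2=1$ and $\vartheta(0)=\pi/2$. Put $\vartheta_k(u)=\vartheta((u-\log b_{n_k})/k)$. The functions $\vartheta_k$ have disjoint supports. For $u\geq 0$, define
$$\chi_{k^*}(u)=\sin\vartheta_k(u),\qquad\chi_j(u)=\chi(\sqrt u-j)\cos\Big(\sum_k\vartheta_k(u)\Big)\quad(j\ge2),$$
and let all weights vanish for $u<0$.

Each $\chi_j$ is supported in $[\log s_j^-,\log s_j^+]$. At any $u$, at most one weight in each channel is nonzero. Furthermore,
$$\sum_j\chi_j(u)^2=1\quad(u\ge4),\qquad\sum_j|\chi_j'(u)|\to0\quad(u\to\infty).\tag{18}$$

**The model.** Let $\{A_t^{(j)}\}_{t\in\mathbb Z}$ be independent centered stationary Gaussian processes in $\mathbb R^d$, with covariances $e^{-|t|/L_j}I_d$. Let $\varepsilon^{(0)},\dots,\varepsilon^{(7)}$ be standard Gaussian white noises in $\mathbb R^d$, independent of each other and of the $A^{(j)}$. Write $u=-\log|\lambda|$.

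Define $U_t\in\mathbb R^{8d}$ and $\mathbf f(\lambda)\in\mathbb R^{8d}$ through their parts in channel $\iota=0,\dots,7$:
$$U_t^{(\iota)}=\varepsilon_t^{(\iota)}+\sum_{j\text{ in channel }\iota}m_j^{1/2}A_t^{(j)},\qquad\mathbf f^{(\iota)}(\lambda)=\sum_{j\text{ in channel }\iota}m_j^{-1/2}\chi_j(u)\,\mathbf e(u).$$
Let $\{U_t'\}$ be a centered stationary Gaussian process in $\mathbb R^{8d}$, independent of $U$, with
$$\operatorname{Cov}(U_t',U_0')=\mathrm I\{t=0\}\,I_{8d}+\int_{-\pi}^\pi e^{\mathrm it\lambda}\Psi(\lambda)\,d\lambda,\qquad\Psi(\lambda)=|\lambda|^{1-2H}\mathbf f(\lambda)\mathbf f(\lambda)^T.$$
Finally, set
$$\mathbf Z_t=(U_t,U_t'),\qquad X_t=\langle U_t,U_t'\rangle.\tag{19}$$

**Lemma 3.7.** *The model (19) is well defined. It satisfies A1 with $l=0$, $J=16d$ and $\mu=0$. Moreover, $\lambda_m\ge1$ for all $m$, and $M_\gamma(k)=o(k^{-\beta})$.*

*Proof.* By (17) and dominated convergence,
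$$k^\beta\sum_jm_je^{-k/L_j}=\sum_jm_jL_j^\beta\,(k/L_j)^\beta e^{-k/L_j}\to0.$$
This gives the covariance bound for $U$.

The matrix function $\Psi$ is even, positive semidefinite and smooth away from zero, and it vanishes for $|\lambda|\ge e^{-1}$. On the support of $\chi_j$ we have $|\lambda|\le1/s_j^-$. So (17) gives
$$|\Psi(\lambda)|+|\lambda\Psi'(\lambda)|=o(|\lambda|^{\beta-1})\qquad(\lambda\to0).$$
In particular, $\Psi$ is integrable. Split its $k$th Fourier integral at $|\lambda|=1/k$, and integrate the outer part by parts. Both parts are $o(k^{-\beta})$. The white noise terms give $\lambda_m\ge1$. ∎

For $n\ge e^4$, (18) shows that
$$\mathbf A_n=O_{\log n}^T\sum_j\chi_j(\log n)A_0^{(j)}$$
is standard normal in $\mathbb R^d$. The next lemma shows that this vector governs the partial sums at scale $n$. Its composition changes with $n$, but its law does not.

**Lemma 3.8.** *There is $\sigma\ge0$, with $\sigma=0$ if $H>1/2$, such that for every compactly supported step function $w$ on $(0,\infty)$,*
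$$v_n(w):=\operatorname{Var}\Big(n^{-H}\sum_tw(t/n)X_t\,\Big|\,U\Big)=v(w;\mathbf A_n)+o_P(1).$$
*Moreover, $\sup_n\mathbb Ev_n(w)<\infty$.*

*Proof.* Let $\phi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For $0<\delta\le1$, define a seminorm on arrays $y=(y_t(\lambda))$ by
$$[y]^2=n^{-2H}\int\phi(\lambda/\delta)|\lambda|^{1-2H}\Big|\sum_tw(t/n)e^{\mathrm it\lambda}y_t(\lambda)\Big|^2d\lambda.$$
With $y_t(\lambda)=\langle U_t,\mathbf f(\lambda)\rangle$, we have
$$v_n(w)=[y]^2+n^{-2H}\sum_{s,t}w(s/n)w(t/n)\,U_s^TK_\delta(t-s)U_t,\tag{20}$$
where
$$K_\delta(t)=\mathrm I\{t=0\}I_{8d}+\int e^{\mathrm it\lambda}\big(1-\phi(\lambda/\delta)\big)\Psi(\lambda)\,d\lambda.$$
The sequence $K_\delta$ is absolutely summable.

*Step 1. Interference within a channel.* Write $y=y^=+y^\succ+y^\prec$, where
$$y_t^=(\lambda)=\sum_j\chi_j(u)\langle A_t^{(j)},\mathbf e(u)\rangle.$$
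The array $y^\succ$ collects the terms $(m_i/m_j)^{1/2}\chi_j(u)\langle A_t^{(i)},\mathbf e(u)\rangle$ with $i\succ j$. The array $y^\prec$ collects the corresponding terms with $i\prec j$, together with the white noise terms. For fixed $\lambda$, each process $A^{(i)}$ or $\varepsilon^{(\iota)}$ occurs at most once, so second moments add.

For a centered sequence $\xi_t$ with covariance $e^{-|t|/L}$, $L\ge1$, we have
$$\mathbb E\Big|\sum_tw(t/n)e^{\mathrm it\lambda}\xi_t\Big|^2\le C\min\big\{n^2,\ n^{2H}L^{2h},\ \lambda^{-2}(1+n/L)\big\}.\tag{21}$$
The second bound is a weighted geometric mean of the direct bounds $Cn^2$ and $CnL$. The third follows by summation by parts, because $\xi_t-\xi_{t-1}$ has spectral density at most $C/L$. White noise satisfies the second bound with $L=1$.

Let $\mathcal J_\delta=\{j:s_j^+\ge1/\delta\}$. For a set $E$ of frequencies, put
$$\mathcal I(E)=n^{-2H}\int_E|\lambda|^{1-2H}\sum_j\chi_j(u)^2\min\{n^2,\lambda^{-2}(1+n/L_j)\}\,d\lambda.$$
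For $K\ge1$,
$$\mathcal I\{|\lambda|\le1/(Kn)\}\le CK^{-2h},\qquad\mathcal I\{K/n\le|\lambda|\le\delta\}\le CK^{-2H}+C\sum_{j\in\mathcal J_\delta}\frac{s_j^+}{L_j}.\tag{22}$$
For the last term, use $n^{1-2H}|\lambda|^{-1-2H}\le\lambda^{-2}$ when $n|\lambda|\ge1$, and $|\lambda|\ge1/s_j^+$ on the support of $\chi_j$.

Take $K=1$ in (22), and note that $L_i\ge L_j$ for $i\succ j$. This gives
$$\mathbb E[y^=]^2\le C,\qquad\mathbb E[y^\succ]^2\le C\sup_{j\in\mathcal J_\delta}\sum_{i\succ j}\frac{m_i}{m_j}.$$
The second bound in (21), integrated over $|\lambda|\le1/s_j^-$, gives
$$\mathbb E[y^\prec]^2\le C\sum_{j\in\mathcal J_\delta}\frac{(s_j^-)^{-2h}}{m_j}\Big(1+\sum_{i\prec j}m_iL_i^{2h}\Big).$$
By (15) and (16), the bounds for $y^\succ$ and $y^\prec$ are finite and tend to zero as $\delta\downarrow0$. They do not depend on $n$.

For $\delta=1$, the sequence $K_\delta$ reduces to its white noise term. This proves $\sup_n\mathbb Ev_n(w)<\infty$.

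*Step 2. Freezing the active components.* Consider the array, constant in $t$,
$$y^\circ_t(\lambda)=\sum_j\chi_j(\log n)\langle A_0^{(j)},\mathbf e(u)\rangle=\langle\mathbf A_n,\mathbf e(-\log|n\lambda|)\rangle.$$
If $\chi_j(\log n)\ne0$, then $n/L_j\le s_j^+/L_j$, which tends to zero as $n\to\infty$. Together with (18), this gives
$$\mathbb E|y_t^=(\lambda)-y_t^\circ(\lambda)|^2\to0,$$
uniformly for $t/n$ in the support of $w$ and $1/K\le n|\lambda|\le K$.

At the other frequencies, (22) controls $y^=$, and the same bounds with $L_j=\infty$ control $y^\circ$. Letting $K\to\infty$, we obtain
$$\limsup_n\mathbb E[y^=-y^\circ]^2\le C\sum_{j\in\mathcal J_\delta}s_j^+/L_j.$$
With Step 1, it follows that $\lim_{\delta\downarrow0}\limsup_n\mathbb E[y-y^\circ]^2=0$.

The quantity $[y^\circ]^2$ is a quadratic form in $\mathbf A_n$. Substitute $x=n\lambda$, and use the bound
$$\Big|n^{-1}\sum_tw(t/n)e^{\mathrm itx/n}\Big|\le C\min(1,|x|^{-1}).$$
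By dominated convergence, the coefficients of this quadratic form tend to those of $v(w;\cdot)-\sigma^2\int w^2$.

*Step 3. The high frequencies.* The process $U$ is ergodic and $K_\delta$ is summable. So the double sum in (20), divided by $n$, converges in $L^1$ to $c_\delta\int w^2$ for some $c_\delta\ge0$.

If $H>1/2$, the last term of (20) therefore vanishes in the limit, and we take $\sigma=0$. If $H=1/2$, then $c_\delta$ is nondecreasing as $\delta\downarrow0$, and it is bounded by Step 1. In that case we take $\sigma^2=\lim_{\delta\downarrow0}c_\delta$. Letting first $n\to\infty$ and then $\delta\downarrow0$ in (20) proves the lemma. ∎

**Theorem 3.2.** *Let $1/2\le H<1$ and $0<\beta<1-H$. Let $b_n\to\infty$ and $b_n=o(n)$, and suppose that*
$$\limsup_n\,b_n\,n^{-\beta/(2-2H-\beta)}=\infty.$$
*Then there are a stationary Gaussian process $\{\mathbf Z_t\}$, whose dimension depends only on $H$, and a quadratic form $G$ such that $X_t=G(\mathbf Z_t)$ has the following properties.*

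*(a) A1 holds, $\lambda_m\ge1$ for all $m$, and $M_\gamma(k)=o(k^{-\beta})$.*

*(b) A2 holds with $a_n=n^H$, even in the $J_1$ topology. The paths of $Y$ and the function $F$ are continuous.*

*(c) SNBS with block sizes $b_n$ is not consistent.*

*(d) For some $\alpha\in(0,1)$, the coverage probability of the interval (3) has lower limit strictly less than $1-\alpha$.*

*Proof.* Take the model (19). Part (a) is Lemma 3.7.

*Step 1. The functional limit.* Given $U$, the process $X$ is centered Gaussian. For every uniformly bounded sequence of $U$-measurable variables $\xi_n$, Lemma 3.8 gives
$$\mathbb E\Big[\xi_n\exp\Big(\mathrm in^{-H}\sum_tw(t/n)X_t\Big)\Big]=\mathbb E\big[\xi_ne^{-v(w;\mathbf A_n)/2}\big]+o(1).\tag{23}$$
By Lemma 3.8 and (G2), $\mathbb ES_{1,n}^4\le Cn^{4H}$. Since $4H>1$, Kolmogorov's criterion shows that the interpolated partial sum processes are tight in $C[0,K]$ for every $K$. Hence
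$$\big(\mathbf A_n,\ n^{-H}S_{1,\lfloor n\cdot\rfloor}\big)\Rightarrow(A,Y^A),\tag{24}$$
where $A\sim N(0,I_d)$ and, given $A=a$, the process $Y^A$ has the law of $Y^a$.

The process $Y=Y^A$ has stationary increments. For $s>0$, the process $s^{-H}Y^a(s\,\cdot)$ has the law of $Y^{a'}$, where $a'$ is the image of $a$ under an orthogonal map depending only on $s$. So $Y$ is $H$-self-similar. Lemma 3.6 now gives (b), with $F(x)=\mathbb EF_A(x)$.

*Step 2. What the blocks estimate.* Let $n=n_k$ and $b=b_{n_k}$. At $u=\log b$, the only nonzero weight is $\chi_{k^*}(u)=1$. Thus $\mathbf A_b=O_{\log b}^TA_0^{(k^*)}$. This component is almost constant throughout the sample:
$$\max_{0\le t\le n}\mathbb E|A_t^{(k^*)}-A_0^{(k^*)}|^2\le2d\,e^{-k}.$$
By stationarity, (24) at scale $b$ therefore remains true, with the same vector $\mathbf A_b$, when the partial sums start from any deterministic times in $[0,n]$.

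Fix $x$ and $K$. Apart from at most $Kb$ indices, divide $\{1,\dots,N\}$ into arithmetic progressions with $K$ terms and step $b$. Let $T(j)$ be the self-normalized ratio computed from the increments of $Y^A$ on $[j,j+1]$. Then
$$\limsup_k\mathbb E\Big|\frac1N\sum_{i=1}^N\mathrm I\{T_{i,b}^*\le x\}-F_{\mathbf A_b}(x)\Big|\le\mathbb E\Big|\frac1K\sum_{j=0}^{K-1}\mathrm I\{T(j)\le x\}-F_A(x)\Big|.$$
Given $A$, the increments of $Y^A$ are ergodic. So the right side tends to zero as $K\to\infty$. By Lemma 2.1, monotonicity in $x$ and the continuity in Lemma 3.6,
$$\sup_x|\widehat F_{n,b}(x)-F_{\mathbf A_b}(x)|\to0\quad\text{in probability along }n=n_k.\tag{25}$$
Along this subsequence, $\widehat F_{n,b}(x)$ therefore converges in law to $F_A(x)$. By Lemma 3.6, this limit is nondegenerate for some $x$. This proves (c).

*Step 3. Coverage.* All special weights vanish at $\log n_k$. Hence $\mathbf A_{n_k}$ is independent of $\mathbf A_{b_{n_k}}$. By (23) and tightness, $(\mathbf A_b,T_n^*)\Rightarrow(A,T')$ along $n=n_k$, where $T'$ has distribution function $F$ and is independent of $A$. Let $\Xi=|2F_A(T')-1|$.

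If the interval (3) covers $\mu$ and $D_n>0$, then
$$\widehat F_{n,b}(T_n^*)\ge\alpha/2\qquad\text{and}\qquad\widehat F_{n,b}(T_n^*-)\le1-\alpha/2.$$
By (25), the upper limit of the coverage probability along $n_k$ is at most $P(\Xi\le1-\alpha)$. On the other hand,
$$\mathbb E\Xi^2=\frac13+4\int\operatorname{Var}F_A(x)\,dF(x).$$

The integral is positive. Otherwise its continuous integrand would vanish on the support of $F$. Since $\mathbb EF_A=F$, the function $F_A$ is almost surely constant on every interval where $F$ is constant. The integrand would then vanish everywhere, contradicting Lemma 3.6.

Thus $\mathbb E\Xi^2>1/3$, so $\Xi$ is not stochastically dominated by a uniform variable on $[0,1]$. It follows that $P(\Xi\le1-\alpha)<1-\alpha$ for some $\alpha\in(0,1)$. This proves (d). ∎

We can now combine the two theorems. For $0<\beta<1$, let $\mathcal C(\beta)$ be the class of models, with arbitrary finite $J$ and $l$, that satisfy A1, A2, $\inf_m\lambda_m>0$ and $M_\gamma(k)=o(k^{-\beta})$. Let $\mathcal C(\beta,H)$ be the subclass with $a_n=n^H$. By Lemma 3.2, this subclass is empty when $H<1/2$.

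**Corollary 3.1.** *Let $0<\beta<1$, $b_n\to\infty$ and $b_n=o(n)$.*

*(a) For $1/2\le H<1$, SNBS is consistent for every model in $\mathcal C(\beta,H)$ if and only if $b_n=O(n^{\theta(\beta,H)})$, with $\theta(\beta,H)$ as in (2).*

*(b) SNBS is consistent for every model in $\mathcal C(\beta)$ if and only if $b_n=O(n^{\beta/(1-\beta)})$.*

*Proof.* In these classes, $\Lambda(n)=o(n^{1-\beta})$. If $a_n=n^H$, then (8) holds whenever $b_n^{2-2H-\beta}=O(n^\beta)$. This condition is automatic for $\beta\ge1-H$. For $\beta<1-H$, it is necessary by Theorem 3.2. This proves (a).

Similarly, (9) holds whenever $b_n^{1-\beta}=O(n^\beta)$. This condition is automatic for $\beta\ge1/2$. For $\beta<1/2$, it is necessary by Theorem 3.2 with $H=1/2$. ∎

## 4. Examples

**Example 4.1 (square-root blocks).** The simulations of Bai, Taqqu and Zhang (2016) use $b_n=\lfloor c\sqrt n\rfloor$. Condition (1) justifies this choice on $\mathcal C(\beta)$ for $\beta\ge1/2$. By Corollary 3.1, it is valid on the whole class exactly when $\beta\ge1/3$. In the more regular models of Betken and Wendler (2018) and Bai and Taqqu (2017), it is valid for every $\beta$. Theorem 3.2 shows that their conclusions do not extend to vector-valued models under a covariance bound alone, even for the self-normalized mean of a series with all moments finite.

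**Example 4.2 (covariance bounds without spectral regularity).** Suppose that A1 and A2 hold, $\inf_m\lambda_m>0$, and
$$M_\gamma(k)\le Ck^{2d-1}L(k),$$
where now $d\in(0,1/2)$ is a memory parameter and $L$ is slowly varying. The covariance may oscillate. Put $\Lambda_0(n)=n^{2d}L(n)$, so that $\Lambda(n)\le C\Lambda_0(n)$. If $a_n\ge c\Lambda_0(n)$, then
$$\frac{b_n\Lambda(b_n)\Lambda(n)}{na_{b_n}^2}\le C\,\frac{\Lambda_0(n)/n}{\Lambda_0(b_n)/b_n}\to0.$$
So SNBS is consistent for all $b_n\to\infty$ with $b_n=o(n)$.

The inequality $a_n\ge c\Lambda_0(n)$ holds in every regime listed in Examples 4.1–4.3 of Bai, Taqqu and Zhang (2016). For the squared Gaussian process, $a_n=\sqrt n$ when $d<1/4$, and $a_n=\Lambda_0(n)$ when $d>1/4$. For the model with Student marginals and for the stochastic duration model, $H\ge d+1/2>2d$. In all three models, the restriction $b_n=o(n^{1-2d}/L(n))$ can therefore be removed as soon as $\inf_m\lambda_m>0$.

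**Example 4.3 (consistency when A3 fails).** Let $0<\beta<1$, and suppose that $\limsup_nb_n/n^\beta=\infty$. Consider the scalar process
$$Z_t=\varepsilon_t+\sum_km_k^{1/2}A_t^{(k)},\qquad m_k=2^{-k}n_k^{-\beta}.$$
Here $\varepsilon$ is standard Gaussian white noise, $A^{(k)}$ is centered Gaussian with covariance $e^{-|t|/n_k}$, and all these processes are independent. Choose the increasing sequence $n_k$ so that $b_{n_k}m_k\ge1+\sum_{i<k}m_in_i$.

As in Lemma 3.7, $\lambda_m\ge1$ and $M_\gamma(k)=o(k^{-\beta})$. The average of $Z_t$ over a block of length $b_{n_k}$ has variance at most $Cm_k$. Two such averages at lag at most $n_k$ have covariance at least $e^{-2}m_k$. Hence $\rho_{j,b_{n_k}}\ge c$ for all $j\le n_k$, and A3 fails.

Let $X_t$ be a Hermite polynomial of order greater than $1/\beta$ in the standardized $Z_t$. The central limit theorem of Breuer and Major (1983), with tightness supplied by (G2), gives A2 with $a_n=\sqrt n$ and a Brownian limit. By Theorem 3.1, SNBS is consistent as long as $b_n=O(n^{\beta/(1-\beta)})$. Thus no part of the range between (1) and the threshold of Corollary 3.1(b) could have been obtained by verifying A3 on the whole class.
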